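# The Number of Representative Investors for Equilibrium Asset Pricing Under Heterogeneous Beliefs and Short-Sale Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong, Hu and Hu (2017) compute the equilibrium of a constrained mean–variance market by solving one portfolio problem per investor at every iteration. We determine how far the number of investors can be reduced when equilibrium prices must be preserved within $\varepsilon$ for all supplies in a fixed box. We assume that short sales are prohibited, the number $J$ of risky assets is fixed, and total risk tolerance is one. Covariance matrices lie in a fixed compact set of positive definite matrices, and expected payoffs lie in a fixed, sufficiently large ball. If the investors share a covariance matrix whose largest irreducible block has size $d$, then the smallest adequate reweighted subset of them has worst-case size $\Theta(\varepsilon^{-d/(d+1)})$. If their covariance matrices can vary over an open set, the worst-case size is $\Theta(\varepsilon^{-2J/(J+3)})$. Fictitious mean–variance investors with arbitrary beliefs and position limits can improve these orders by at most a logarithmic factor. The first lower bound rests on a spanning-tree formula for constrained demand.

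*Keywords*: Equilibrium pricing; aggregation of beliefs; short-sale constraints; discrepancy; lower bounds.

## 1. Introduction

A convenient feature of the capital asset pricing model (CAPM) is that its investors can be aggregated. Even when they disagree about means and covariances, their total demand is that of a single mean–variance investor with suitably averaged beliefs (Lintner, 1969). This property depends on unrestricted trading. When short sales are prohibited, as in Jarrow (1980), each investor leaves the market for an asset at a price of his or her own, and that price depends on the prices of the other assets.

Tong *et al.* (2017) gave an algorithm for markets of this kind. They showed that equilibrium prices are scaled Lagrange multipliers of an aggregate utility maximization problem and computed them by tâtonnement. Their aggregate problem keeps a separate portfolio for each of the $K$ investors. Each iteration accordingly solves $K$ quadratic programs, and their experiments indicate that this work dominates the running time. It is natural to ask how far the aggregation can be improved. How many mean–variance investors are needed to stand in for the whole market?

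For a single known supply vector the question is empty, since one investor can be fitted to the equilibrium. We therefore require the smaller market to reproduce equilibrium prices within $\varepsilon$ for every supply in a fixed box. We consider markets without short sales, with a fixed number $J$ of risky assets and total risk tolerance one. Expected payoffs lie in a sufficiently large fixed ball, and covariance matrices lie in a fixed compact set. A *panel* is a subset of the investors with adjusted risk tolerances. We obtain three results.

1. Suppose all investors use the same covariance matrix. Join two assets if their covariance is nonzero, and let $d$ be the size of the largest connected component of this graph. The worst-case size of the smallest adequate panel is $\Theta(\varepsilon^{-d/(d+1)})$. This holds for every positive definite matrix.
2. Suppose covariance matrices can vary over an open set, however small. The worst-case size is then $\Theta(\varepsilon^{-2J/(J+3)})$. The same order holds when investors agree on all correlations and differ slightly on volatilities, provided that some row of the inverse correlation matrix has no zero entry.
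3. Both lower bounds persist, up to a factor $\log(1/\varepsilon)$, if the smaller market may consist of fictitious mean–variance investors with arbitrary beliefs and position limits.

The constants depend on $J$ and on the set of admissible beliefs, but not on $K$. The proof of the first result also shows that, for a known common covariance matrix, aggregate demand determines the joint distribution of expected payoffs, weighted by risk tolerance, if and only if the graph is connected.

Representative agents under short-sale constraints were studied by Jarrow and Larsson (2015), who allow the agent a general stochastic utility. Kroer *et al.* (2022) compute approximate equilibria of large Fisher markets through smaller ones. We are not aware of earlier sharp bounds on the number of representatives in the constrained CAPM.

The closest mathematical results concern mixtures of the ridge functions $p\mapsto(b-\langle u,p\rangle)^+$, or equivalently the approximation of zonoids by zonotopes. For that problem, Bourgain *et al.* (1989) proved the lower bound $\varepsilon^{-2J/(J+3)}$. Matoušek (1996) matched it outside a few low dimensions, and Siegel (2025) settled the remaining cases. Related entropy bounds appear in Siegel and Xu (2024). Our second lower bound embeds ridge functions in a market, so its exponent comes from this literature. The corresponding upper bounds do not apply directly, because an investor's demand has kinks along pieces of hyperplanes that meet at a vertex. With a common covariance matrix, demand is instead a mixture of translates of one function. For mixtures of kernels with bounded slope, Phillips (2013) obtained the exponent $2d/(d+2)$ up to logarithms. Our exponent $d/(d+1)$ is smaller and uses the polyhedral structure of demand.

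Several tools are borrowed. We remove investors by the partial coloring method, in the form given by Lovett and Meka (2015). The chaining in Lemma 4.2 follows Matoušek (1995), and the joint control of a function and its derivatives also appears in Siegel (2025). The adaptive cubes in Lemma 4.1 follow Birman and Solomyak (1967). Taking differences of a function on cones to obtain compact support is the standard construction of box splines (de Boor *et al.*, 1993). The main new ingredients are the induction on dimension in Lemma 4.1 and the spanning-tree formula in Theorem 4.2.

Section 2 sets out the model, and Sec. 3 gives the procedure that selects a panel. The upper and lower bounds are proved in Sec. 4. Section 5 contains examples, and Sec. 6 concludes.

## 2. The Model

We use the model of Tong *et al.* (2017). Let $p\in\mathbb R^J$ be the vector of risky asset prices divided by the price of the riskless asset. Investor $k$ has expected payoffs $\mu^k$, a positive definite covariance matrix $\Sigma^k$, and risk aversion $\alpha^k>0$. After the riskless holding is eliminated, the investor solves

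$$\max_{\Phi\in\Omega^k}\ \langle\mu^k-p,\Phi\rangle-\frac{\alpha^k}{2}\langle\Phi,\Sigma^k\Phi\rangle, \tag{1}$$

where $\Omega^k$ is a product of nonempty closed intervals. A *market* is a finite collection of such investors. Its demand $D(p)$ is the sum of their optimal portfolios and is continuous in $p$. A price $p$ is an equilibrium for the supply $s$ if $D(p)=s$. We write $\|\cdot\|$ for the Euclidean norm and $z^\pm=\max(\pm z,0)$, taken coordinatewise.

A market is *long-only* if every $\Omega^k$ equals $[0,\infty)^J$. In terms of the risk tolerances $w_k=1/\alpha^k$, which we also call weights, its demand is

$$D(p)=\sum_k w_k\,x^k(p),\qquad x^k(p)=x(\mu^k-p;\Sigma^k).$$

Here $x=x(v;\Sigma)$ is the unique solution of the optimality conditions

$$x\ge0,\qquad \Sigma x-v\ge0,\qquad\langle x,\Sigma x-v\rangle=0. \tag{2}$$

Fix $R>0$ and a nonempty compact set $\mathcal Q$ of positive definite matrices, with eigenvalues in $[\lambda,\bar\lambda]$, where $\lambda>0$. Let $\mathcal M(\mathcal Q,R)$ be the class of long-only markets, with any number of investors, that satisfy

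$$\sum_kw_k=1,\qquad \Sigma^k\in\mathcal Q,\qquad\|\mu^k\|\le R.$$

The first condition means that quantities are measured per unit of total risk tolerance. Adding one vector to every $\mu^k$ only translates prices, so $\mu^k$ and $p$ may be read as deviations from a reference payoff. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $J$, $\mathcal Q$ and $R$.

For every strictly positive supply $s$, a long-only market has a unique equilibrium $p(s)$ (Tong *et al.*, 2017, Theorem 4.2).

**Definition 2.1.** Let $M\in\mathcal M(\mathcal Q,R)$.

(1) A market $M'$ is an *$\varepsilon$-replica* of $M$ if, for every $s\in[1,2]^J$, it has an equilibrium and all its equilibria lie within distance $\varepsilon$ of $p(s)$.

(2) A *panel* of $M$ is a market obtained by keeping some of its investors and assigning them new positive weights.

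A replica need not be long-only, and its beliefs are unrestricted.

The *graph* of a matrix $\Sigma$ joins distinct assets $i$ and $j$ when $\Sigma_{ij}\ne0$. Conditions (2) split over its connected components. Thus, for a component $B$, the holdings $x_B$ depend only on $v_B$.

For $J\ge2$, call $\mathcal Q$ *rich* if there is a nonempty open set $\mathcal U\subset\mathbb R^{J-1}$ with the following property: for each $u\in\mathcal U$, some $\Sigma_u\in\mathcal Q$ has an inverse whose first row is a multiple of $(1,u)$. Every set with nonempty interior among the symmetric matrices is rich. So is every set containing $V\Sigma V$ for all diagonal $V$ near the identity, provided that the first row of $\Sigma^{-1}$ has no zero entry. We study two cases.

- **Case I.** $\mathcal Q=\{\Sigma\}$ and $\theta=d/(d+1)$, where $d$ is the size of the largest component of the graph of $\Sigma$.
- **Case II.** $\mathcal Q$ is rich and $\theta=2J/(J+3)$.

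For $J=1$ the two exponents coincide.

It follows from (2) that, for $\Sigma\in\mathcal Q$, the solutions $x=x(v;\Sigma)$ and $x'=x(v';\Sigma)$ satisfy

$$\lambda\|x-x'\|^2\le\langle v-v',x-x'\rangle,\qquad \|x\|\le\|v^+\|/\lambda. \tag{3}$$

In particular, demand in $\mathcal M(\mathcal Q,R)$ is $1/\lambda$-Lipschitz. Prices are also Lipschitz in supply.

**Lemma 2.1.** *There are constants $R_1$ and $C$ such that, for every market in $\mathcal M(\mathcal Q,R)$ and all $s,s'\in[1/2,3]^J$,*

$$\|p(s)\|\le R_1,\qquad\|p(s)-p(s')\|\le C\|s-s'\|.$$

**Proof.** Write $p=p(s)$ and $p'=p(s')$. By (2),

$$p_j\ge\mu_j^k-(\Sigma^kx^k(p))_j, \tag{4}$$

with equality if investor $k$ holds asset $j$. Since $\sum_kw_k\|x^k(p)\|\le\sum_js_j\le3J$, averaging (4) gives $p_j\ge-R-3J\bar\lambda$. By (3), all $\|x^k(p)\|$ are therefore bounded by a constant $X$. The holders of asset $j$ have total weight at least $1/(2X)$, and equality in (4) gives $p_j\le R+\bar\lambda X$. This proves the first bound.

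Choose $j$ maximizing $|p_j-p_j'|$. By symmetry we may assume $p_j\ge p_j'$. For every holder $k$ of asset $j$ at $p$, (4) gives $p_j-p_j'\le\bar\lambda\|x^k(p)-x^k(p')\|$. Together with (3), this yields

$$c\|p-p'\|^2\le\lambda\sum_kw_k\|x^k(p)-x^k(p')\|^2\le\langle p'-p,s-s'\rangle.$$

The second bound follows. □

We next describe the shape of individual demand. By (2), the map $z\mapsto\Sigma z^+-z^-$ is a bijection of $\mathbb R^J$ that is linear on each orthant. The images of the orthants are the cones

$$\mathcal C_S=\operatorname{cone}\big(\{\Sigma e_j:j\in S\}\cup\{-e_j:j\notin S\}\big),\qquad S\subset\{1,\dots,J\}.$$

They form a complete simplicial fan: each has linearly independent generators, they cover the space, and any two meet in a common face. On $\mathcal C_S$ we have

$$x_S=\Sigma_{SS}^{-1}v_S,\qquad x_j=0\quad(j\notin S). \tag{5}$$

Call a continuous real function a *fan function* if it is linear on each cone of a finite complete simplicial fan. Each coordinate of $x(\cdot\,;\Sigma)$ is a fan function, and the only fan function on $\mathbb R^0$ is zero. Away from the origin, a fan function reduces locally to one in fewer variables.

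**Lemma 2.2.** *Let $\psi$ be a fan function on $\mathbb R^d$, $d\ge1$. For each generator $r$ of its fan, let $\pi_r$ be the orthogonal projection onto $r^\perp$. There are a constant $A>0$, vectors $b_r$, and fan functions $\psi_r$ on $r^\perp$ with the following property. If $0\notin V$ and $\operatorname{dist}(0,V)\ge A\operatorname{diam}V$, then for some $r$,*

$$\psi(v)=\langle b_r,v\rangle+\psi_r(\pi_rv)\qquad\text{for all }v\in V. \tag{6}$$

**Proof.** Let the star of $r$ be the union of the cones containing $r$. A nonzero $v$ lies in the relative interior of a unique face. If $r$ is a generator of that face, every cone containing $v$ contains $r$, so $v$ is interior to the star of $r$. By compactness of the unit sphere and homogeneity, there is an $A$ such that every closed ball with center $v\ne0$ and radius $\|v\|/A$ lies in one star. Hence $V$ lies in one star.

Put $b_r=\psi(r)r/\|r\|^2$. On each cone containing $r$, the function $\psi-\langle b_r,\cdot\rangle$ is linear and vanishes at $r$, so it factors through $\pi_r$. The projections of these cones form a complete simplicial fan in $r^\perp$. The resulting linear pieces agree on common faces and define $\psi_r$. □

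## 3. The Algorithm

The procedure repeatedly removes a fixed fraction of the investors and transfers their weight to others. The transfers are chosen so that their effects on demand nearly cancel at all relevant prices.

A *test* on $\chi\in\mathbb R^n$ is an inequality $|\langle g,\chi\rangle|\le\gamma\|g\|$, with a vector $g$ and a threshold $\gamma\ge0$. Its *cost* is $e^{-\gamma^2/16}$. A homogeneous linear equation is thus a test of cost one. The cost of a list of tests is the sum of their costs. A list *forces* a property if every $\chi$ passing all its tests has that property.

**Lemma 3.1 (Lovett and Meka, 2015).** *If a finite or countable list of tests on $\mathbb R^n$ has cost at most $n/16$, then some $\chi\in[-1,1]^n$ passes every test and has at least $n/2$ coordinates equal to $\pm1$.*

The published statement treats finite lists and gives coordinates arbitrarily close to $\pm1$. The form above follows by compactness of $[-1,1]^n$.

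In Sec. 4.1 we show the following. For all $n$ above a constant $n_0\ge32$, any $n$ investors with admissible beliefs, and any coefficients $|a_k|\le1$, there is a list of cost at most $n/32$ that forces

$$\Big\|\sum_{k=1}^n\chi_ka_kx^k(p)\Big\|\le Cn^{1-1/\theta}\qquad\text{whenever }\|p\|\le R_1. \tag{7}$$

**An algorithm for selecting a panel:**

**Step 0:** Specify a target size $n_*\ge2n_0+2$. Start with the full market.

**Step 1:** Let $m$ be the current number of investors. If $m\le n_*$, stop. Otherwise select the $n=\lfloor m/2\rfloor$ investors of smallest weight, and put $a_k=mw_k/2$ for each of them.

**Step 2:** Apply Lemma 3.1 to the list forcing (7), together with the equation $\sum_k\chi_kw_k=0$. Replace $\chi$ by $-\chi$ if necessary, so that at least $n/4$ coordinates equal $-1$.

**Step 3:** Replace each selected weight $w_k$ by $(1+\chi_k)w_k$. Delete the investors of weight zero and return to Step 1.

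The weights remain nonnegative and sum to one. The selected weights are therefore at most $2/m$, which gives $|a_k|\le1$. Each pass deletes at least $m/10$ investors. The panel does not depend on the supply, so it is selected only once.

## 4. Complexity Analysis

We first bound the size of the panel needed for a given accuracy. We then show how individual beliefs can be read from aggregate demand, and use this to prove the lower bounds.

### 4.1. *Upper bounds*

The first lemma treats translates of a single fan function. Put $\kappa_d=2d/(d+2)$.

**Lemma 4.1.** *Let $\psi$ be a fan function on $\mathbb R^d$, and let $\rho,t>0$. Suppose $\mu^1,\dots,\mu^n\in\mathbb R^d$ have pairwise distances at most $\rho$, and $|a_k|\le1$. Then a list of cost at most $C\big(1+(\rho\sqrt n/t)^{\kappa_d}\big)$ forces*

$$\Big|\sum_k\chi_ka_k\psi(\mu^k-p)\Big|\le t\qquad\text{for all }p\in\mathbb R^d.$$

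*Here, and in the proof, constants depend only on $\psi$.*

**Proof.** We use induction on $d$. The case $d=0$ is trivial. For $d\ge1$ it suffices to force the bound $Ct$, since $t$ can then be rescaled.

A cube of generation $j\ge0$ is a half-open cube of the grid $\rho2^{-j}\mathbb Z^d$. Write $l(U)$ for the side of a cube $U$. For a set $V$, let $n(V)$ count the indices with $\mu^k\in V$, and put

$$E_V(p)=\sum_{k:\,\mu^k\in V}\chi_ka_k\psi(\mu^k-p).$$

Take $A$ from Lemma 2.2 and let $L=\lceil A\sqrt d\,\rceil$. Let $U^*$ be the half-open cube concentric with $U$ of side $(2L+1)l(U)$, and define

$$H(U)=l(U)\sqrt{n(U^*)}.$$

If $V$ is a child of $U$, then $V^*\subset U^*$ and $H(V)\le H(U)/2$. We need two estimates.

*Far estimate.* For any cube $V$ and any $t'>0$, a list of cost at most

$$C\Big(1+\big(l(V)\sqrt{n(V)}/t'\big)^{\kappa_{d-1}}\Big) \tag{8}$$

forces $|E_V(p)|\le t'$ whenever $\operatorname{dist}(p,V)\ge Ll(V)$.

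Indeed, for such $p$, formula (6) holds on $V-p$ for some $r$. The $d+1$ equations $\sum\chi_ka_k=0$ and $\sum\chi_ka_k\mu^k=0$, with sums over $\mu^k\in V$, remove its linear term. The other term is controlled by applying the induction hypothesis to $\psi_r$ and the points $\pi_r\mu^k$. We do this for each of the finitely many generators $r$.

*Near estimate.* For any cube $U$, a list of cost at most $2$ forces $|E_{U^*}(p)|\le CH(U)$ for all $p\in U$.

To see this, require $E_{U^*}$ to vanish at the center of $U$. For each descendant $i\ge1$ generations below $U$, consider the difference between the values of $E_{U^*}$ at its center and at its parent's center. Test this difference with threshold $4\sqrt{(d+1)i}$. Since $\psi$ is Lipschitz, the test vector has norm at most $C2^{-i}H(U)$. The total cost is at most $1+\sum_{i\ge1}2^{di}e^{-(d+1)i}\le2$. Summing the differences along the cubes containing $p$, and using continuity, proves the estimate.

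Now fix $\eta>0$ with $(1+\eta)\kappa_{d-1}<\kappa_d$. Call $U$ *heavy* if $H(U)>t$. Our list imposes:

(i) the far estimate with $t'=t$ for each generation-zero cube $V$ with $n(V)>0$;

(ii) for each heavy $U$, the far estimate with $t'=t\,(t/H(U))^\eta$ for every cube of the next generation contained in $U^*$;

(iii) the near estimate for each generation-zero cube $U$ with $n(U^*)>0$, and for each child of a heavy cube.

Given $p$, let $U_j$ be the generation-$j$ cube containing it, and let $j_*$ be the first index for which $U_j$ is not heavy. Partition the space into

$$\mathbb R^d\setminus U_0^*,\qquad U_j^*\setminus U_{j+1}^*\quad(0\le j<j_*),\qquad U_{j_*}^*.$$

By (i), the first part contributes at most $Ct$ to the sum. By (iii), so does the last. Each shell $U_j^*\setminus U_{j+1}^*$ consists of at most $C$ cubes $V$ of generation $j+1$, all at distance at least $Ll(V)$ from $p$. By (ii), the shells together contribute at most

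$$Ct\sum_{j<j_*}\big(t/H(U_j)\big)^\eta\le Ct\sum_{i\ge0}2^{-\eta i}\le Ct.$$

It remains to bound the cost. In generation $j$, at most $C2^{jd}$ cubes have $H(U)>0$, and $\sum_UH(U)^2\le C\rho^24^{-j}n$. Fix $y>0$ and put $Z=\rho\sqrt n/y$. If $Z\le1$, no cube has $H(U)>y$. Otherwise the number of such cubes is at most

$$C\sum_{j\ge0}\min\{2^{jd},Z^24^{-j}\}\le CZ^{\kappa_d}. \tag{9}$$

Group the heavy cubes according to $2^it<H(U)\le2^{i+1}t$. By (8) and (9), the cost of (ii) is at most

$$C\sum_{i\ge0}\Big(\frac{\rho\sqrt n}{2^it}\Big)^{\kappa_d}2^{i(1+\eta)\kappa_{d-1}}\le C\Big(\frac{\rho\sqrt n}{t}\Big)^{\kappa_d}.$$

The same two bounds show that (i) and (iii) cost at most $C(1+(\rho\sqrt n/t)^{\kappa_d})$. □

When covariances differ, the kinks of demand are no longer parallel to finitely many hyperplanes. In this situation we bound the Jacobian of the error and make the error itself vanish on a grid.

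We use the packing lemma for hyperplanes (Chazelle and Welzl, 1989; see also Haussler, 1995). Consider $N$ hyperplanes in $\mathbb R^J$, with repetitions allowed, and let $0<\eta\le1$. If a set of points avoids the hyperplanes and any two of its points are separated by more than $\eta N$ of them, then the set has at most $C_J\eta^{-J}$ elements.

**Lemma 4.2.** *Consider $n$ long-only investors with $\Sigma^k\in\mathcal Q$, and let $|a_k|\le1$. For every integer $i_0\ge0$, a list of cost at most $C2^{Ji_0}$ forces*

$$\Big\|\sum_k\chi_ka_kx^k(p)\Big\|\le C\sqrt n\,2^{-3i_0/2}\qquad\text{whenever }\|p\|\le R_1.$$

**Proof.** Denote the sum by $E(p)$. The facets of the cones on which the functions $x^k$ are affine span $N=J2^Jn$ hyperplanes, counted with repetition. Off these hyperplanes, the Jacobian $\nabla x^k$ has norm at most $1/\lambda$. It is the same at two points unless one of investor $k$'s hyperplanes separates them.

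For each $i\ge i_0$, choose a maximal set $\mathcal N_i$ of points off the hyperplanes, any two of which are separated by more than $2^{-i}N$ hyperplanes. Then $|\mathcal N_i|\le C2^{Ji}$. For $i>i_0$, maximality gives each $q\in\mathcal N_i$ a parent $q'\in\mathcal N_{i-1}$ separated from it by at most $2^{1-i}N$ hyperplanes.

Require $\nabla E=0$ on $\mathcal N_{i_0}$. For each $q\in\mathcal N_i$ with $i>i_0$, test every entry of $\nabla E(q)-\nabla E(q')$ with threshold $4\sqrt{(J+1)(i-i_0)}$. These test vectors have norm at most $C\sqrt{n2^{-i}}$. The total cost is at most

$$C\sum_{i\ge i_0}2^{Ji}e^{-(J+1)(i-i_0)}\le C2^{Ji_0}.$$

Once $2^{-i}N<1$, the set $\mathcal N_i$ meets every open cell of the arrangement. Following parents from a point of any cell therefore gives

$$\|\nabla E\|\le C\sum_{i>i_0}\sqrt{(i-i_0)\,n2^{-i}}\le C\sqrt n\,2^{-i_0/2}$$

on that cell. As $E$ is continuous and piecewise affine, this bounds its Lipschitz constant.

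Finally, require $E=0$ on a $2^{-i_0}$-net of the ball $\|p\|\le R_1$ having at most $C2^{Ji_0}$ points. The stated bound follows. □

**Theorem 4.1.** *For $0<\varepsilon<1$, every market in $\mathcal M(\mathcal Q,R)$ has a panel that is an $\varepsilon$-replica and has at most $C\varepsilon^{-2J/(J+3)}$ members. In Case I, at most $C\varepsilon^{-d/(d+1)}$ members suffice.*

**Proof.** We first verify (7). For arbitrary $\mathcal Q$ and $\theta=2J/(J+3)$, apply Lemma 4.2 with the largest $i_0$ for which its cost bound is at most $n/32$. For $n$ above a constant, such an $i_0$ exists and $2^{i_0}\ge cn^{1/J}$. The error is then at most $Cn^{1/2-3/(2J)}=Cn^{1-1/\theta}$.

In Case I, each coordinate of $x(\cdot\,;\Sigma)$ is a fan function of some number $d'\le d$ of variables. Apply Lemma 4.1 to each coordinate, with $\rho=2R$ and $t=C_1n^{-1/d}$. Since $(1/2+1/d)\kappa_{d'}\le1$, the total cost is at most $n/32$ when $C_1$ and $n$ exceed suitable constants. This gives (7) with $\theta=d/(d+1)$.

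Now run the algorithm of Sec. 3. By (7), a pass starting with $m$ investors changes demand on $\|p\|\le R_1$ by at most $(2/m)Cn^{1-1/\theta}\le Cm^{-1/\theta}$. These values of $m$ decrease geometrically and all exceed $n_*$. The demand $D'$ of the final panel therefore satisfies

$$\sup_{\|p\|\le R_1}\|D'(p)-D(p)\|\le Cn_*^{-1/\theta}. \tag{10}$$

The panel belongs to $\mathcal M(\mathcal Q,R)$. For $s\in[1,2]^J$, its unique equilibrium $p'$ thus has norm at most $R_1$. This price is also the equilibrium of the full market for the supply $D(p')$. If the right side of (10) is at most $1/2$, Lemma 2.1 gives $\|p'-p(s)\|\le Cn_*^{-1/\theta}$. Taking $n_*$ to be a sufficiently large multiple of $\varepsilon^{-\theta}$ completes the proof. □

By Theorem 4.3 of Tong *et al.* (2017), their tâtonnement applied to this panel converges to a price within $\varepsilon$ of $p(s)$ for every $s\in[1,2]^J$. It solves $O(\varepsilon^{-\theta})$ portfolio problems per iteration, whatever the size of the original market.

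### 4.2. *Recovering beliefs from demand*

The linear pieces of an investor's demand all meet at the price $p=\mu^k$. We show that, when the graph of $\Sigma$ is connected, a finite difference of demand isolates this point.

Write $\Delta_rF(v)=F(v)-F(v-r)$. For a symmetric $d\times d$ matrix $\Sigma$, define

$$\tau(\xi)=\sum_T\prod_{\{i,j\}\in T}\Sigma_{ij}\xi_i\xi_j,$$

where $T$ runs over the spanning trees of its graph. For $d=1$, set $\tau=1$.

**Theorem 4.2.** *Let $\Sigma$ be a positive definite $d\times d$ matrix. Let $\mathcal R$ consist of the $2d$ vectors $\Sigma e_j$ and $-e_j$, and put*

$$B=\Big(\prod_{r\in\mathcal R}\Delta_r\Big)x_1(\cdot\,;\Sigma).$$

*Then $B$ has compact support. Whenever all $\xi_j$ and $(\Sigma\xi)_j$ are nonzero,*

$$\int B(v)e^{-\langle\xi,v\rangle}dv=\frac{(-1)^{d-1}\xi_1\,\tau(\xi)}{\prod_j\xi_j^2(\Sigma\xi)_j}\prod_{r\in\mathcal R}\big(1-e^{-\langle\xi,r\rangle}\big). \tag{11}$$

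*Moreover, $B$ is not identically zero if and only if the graph of $\Sigma$ is connected.*

**Proof.** The value $B(v)$ uses values of $x_1$ within a bounded distance of $v$. For large $\|v\|$, formula (6) holds at all these points for a single $r\in\mathcal R$. Applying $\Delta_r$ to the right side of (6) gives a constant, and any further difference gives zero. Hence $B$ has compact support.

By (5), almost everywhere,

$$\partial_1x_1=\sum_{S\ni1}(\Sigma_{SS}^{-1})_{11}\,\mathbf 1_{\mathcal C_S}.$$

Let $\mathcal R_S$ be the set of generators of $\mathcal C_S$. Applying the differences in $\mathcal R_S$ to $\mathbf 1_{\mathcal C_S}$ gives the indicator of the half-open parallelepiped that they span. Its volume is $\det\Sigma_{SS}$, and its Laplace transform is

$$\det\Sigma_{SS}\prod_{r\in\mathcal R_S}\frac{1-e^{-\langle\xi,r\rangle}}{\langle\xi,r\rangle}.$$

Each remaining difference multiplies the transform by $1-e^{-\langle\xi,r\rangle}$.

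Put $t_j=(\Sigma\xi)_j/\xi_j$ and $I=\{2,\dots,d\}$. For $S'=S\setminus\{1\}$, Cramer's rule gives $(\Sigma_{SS}^{-1})_{11}\det\Sigma_{SS}=\det\Sigma_{S'S'}$, where an empty determinant is one. The transform of $\partial_1B$ is therefore

$$\frac{\prod_{r\in\mathcal R}(1-e^{-\langle\xi,r\rangle})}{\prod_j(\Sigma\xi)_j}\ \sum_{S'\subset I}\det\Sigma_{S'S'}\prod_{j\in I\setminus S'}(-t_j).$$

By the expansion in principal minors, the sum equals $\det\big((\Sigma-\operatorname{diag}t)_{II}\big)$.

The matrix $\operatorname{diag}(\xi)(\operatorname{diag}t-\Sigma)\operatorname{diag}(\xi)$ has off-diagonal entries $-\Sigma_{ij}\xi_i\xi_j$ and zero row sums. It is thus the Laplacian with edge weights $\Sigma_{ij}\xi_i\xi_j$. Kirchhoff's matrix-tree theorem, which holds for weights of either sign, says that its principal minor on $I$ equals $\tau(\xi)$. Hence

$$\det\big((\Sigma-\operatorname{diag}t)_{II}\big)=(-1)^{d-1}\tau(\xi)\Big/\prod_{j\in I}\xi_j^2.$$

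The transform of $\partial_1B$ is $\xi_1$ times that of $B$, and (11) follows.

Suppose the graph is connected. We show by induction on $d$ that $\tau$ is a nonzero polynomial. This is clear for $d=1$. For $d\ge2$, choose a vertex $i$ whose removal leaves the graph connected. The terms of $\tau$ of degree one in $\xi_i$ come from the trees in which $i$ is a leaf. Their sum is

$$\xi_i\Big(\sum_{j\ne i}\Sigma_{ij}\xi_j\Big)\tau',$$

where $\tau'$ is the polynomial of the remaining graph. Every factor is a nonzero polynomial. Thus $\tau\ne0$, and (11) shows that $B\ne0$.

If the graph is disconnected, $x_1$ is independent of some coordinate $v_j$. Then $\Delta_{-e_j}x_1=0$, so $B=0$. □

Suppose now that asset 1 lies in the component $\{1,\dots,d\}$ of a $J\times J$ matrix $\Sigma$. Write $\bar v$ for the first $d$ coordinates of $v$. Apply Theorem 4.2 to this block and choose $v_0$ with $B(v_0)\ne0$. For a sufficiently large constant $A_0$, the function

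$$\varphi(v)=B(v_0+A_0\bar v)/B(v_0)$$

equals one when $\bar v=0$ and vanishes when $\|\bar v\|\ge1$. By positive homogeneity of $x_1$, it is a finite sum $\sum_l\beta_lx_1(v-y_l;\Sigma)$, with $\|y_l\|\le1$ if $A_0$ is large enough. For $\delta>0$, define

$$\mathcal T_{p,\delta}F=\frac1\delta\sum_l\beta_lF(p+\delta y_l).$$

This functional annihilates affine functions, because it is a difference of order $2d\ge2$. Also,

$$|\mathcal T_{p,\delta}F|\le\frac C\delta\sup_{\|q-p\|\le\delta}|F(q)|,\qquad \mathcal T_{p,\delta}\big[x_1(\mu-\cdot\,;\Sigma)\big]=\varphi\Big(\frac{\mu-p}{\delta}\Big). \tag{12}$$

**Corollary 4.1.** *Consider two long-only markets in which all investors use the same matrix $\Sigma$. Their demands agree on $\mathbb R^J$ if and only if, for every component of the graph of $\Sigma$, they assign the same total weight to each vector of expected payoffs on that component.*

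**Proof.** Sufficiency holds because (2) splits over components. For necessity, label a given component $\{1,\dots,d\}$. By (12), for all sufficiently small $\delta$, the number $\mathcal T_{p,\delta}D_1$ is the total weight of the investors with $\bar\mu^k=\bar p$. □

In particular, when the graph is connected, $K$ investors with distinct expectations cannot be aggregated exactly into fewer long-only investors with the same covariance matrix.

### 4.3. *Lower bounds*

Put $\rho_0=\min\{1,\lambda/6\}$, and let $\mathcal B$ be the closed ball of radius $\rho_0$ about the origin. A *type* is a pair $(\mu,\Sigma)\in\mathcal B\times\mathcal Q$. We first find many types whose demands cannot nearly cancel one another.

**Lemma 4.3.** *In Cases I and II there is a constant $c_0>0$ with the following property. For each integer $K\ge1$, there are $2K$ types $(\mu^i,\Sigma^i)$ such that*

$$F(p)=\ell(p)+\sum_{i=1}^{2K}z_i\,x_1(\mu^i-p;\Sigma^i)$$

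*satisfies $\sup_{\mathcal B}|F|\ge c_0K^{-1/\theta}$ whenever $\ell$ is affine and at least $K/4$ of the real coefficients satisfy $|z_i|\ge1/(2K)$. In Case I, the assets are labeled so that $\{1,\dots,d\}$ is a largest component.*

**Proof.** *Case I.* Take $\delta=cK^{-1/d}\le\rho_0/2$. For sufficiently small $c$, there are $2K$ points $\mu^i\in\mathbb R^d\times\{0\}$ of norm at most $\rho_0/2$ and pairwise distances at least $2\delta$. By (12), $\mathcal T_{\mu^i,\delta}F=z_i$. Hence

$$\sup_{\mathcal B}|F|\ge c\delta\max_i|z_i|\ge cK^{-1-1/d}.$$

*Case II.* Write the first row of $\Sigma_u^{-1}$ as $a_u(1,u)$. Then $1/\bar\lambda\le a_u\le1/\lambda$. Fix $u_0\in\mathcal U$. Choose a small constant $\beta>0$, and then a constant $r\in(0,1/J]$ sufficiently small relative to $\beta$. For $(h,b)\in[0,r]^{J-1}\times[0,r]$, put $u=u_0+h\in\mathcal U$ and consider the type with covariance $\Sigma_u$ and mean

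$$\mu=\Sigma_u(a_ub,\beta,\dots,\beta)^\top\in\mathcal B.$$

Use the price coordinates $q=(p_2,\dots,p_J)$ and $t=p_1+\langle u_0,q\rangle$. On the window $|t|\le3r$, $q\in[0,r]^{J-1}$, we have $\|p\|=O(r)$, so the window lies in $\mathcal B$. Put $\zeta=b-t-\langle h,q\rangle$. The vector

$$\Sigma_u^{-1}(\mu-p+\zeta^-e_1)$$

has first coordinate $a_u\zeta^+$, and its other coordinates are $\beta+O(r)>0$. It satisfies (2). Thus, on the window,

$$x_1(\mu-p;\Sigma_u)=a_u\,(b-t-\langle h,q\rangle)^+.$$

Let $\delta=r/\lceil(2K)^{1/J}\rceil$, and choose $2K$ distinct points $(h_i,b_i)$ of $\delta\mathbb Z^J\cap[0,r]^J$. Put $\tilde z_i=a_{u_0+h_i}z_i$ and $\eta=r\delta/4$. For $t\in\mathbb R$ and $q\in[0,r]^{J-1}$, define

$$G(t,q)=\sum_i\tilde z_i\big(\eta-|t-b_i+\langle h_i,q\rangle|\big)^+.$$

Since $|b_i-\langle h_i,q\rangle|\le r$, this function vanishes for $|t|\ge2r$. For $|t|\le2r$ it equals $F(t+\eta,q)-2F(t,q)+F(t-\eta,q)$. Consequently,

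$$\iint G^2\,dt\,dq\le C\sup_{\mathcal B}|F|^2. \tag{13}$$

The Fourier transform of $G$ in $t$ is

$$\widehat G(\xi,q)=\eta^2\Big(\frac{\sin\pi\eta\xi}{\pi\eta\xi}\Big)^2\sum_i\tilde z_i\,e^{2\pi\mathrm i\,\xi(\langle h_i,q\rangle-b_i)}.$$

Restrict $\xi$ to the interval $[1/(r\delta),\,1/(r\delta)+1/\delta]$. There $\eta\xi\le1/2$, so the factor before the sum is at least $c\eta^2$. Also $r/2\le1/(\xi\delta)\le r$.

For each such $\xi$, the exponentials with distinct $h_i$ are orthogonal on the cube $q\in[0,1/(\xi\delta)]^{J-1}$. After integration over this cube, the terms with the same $h_i$ and distinct $b_i$ are orthogonal in $\xi$, because the interval has length $1/\delta$. Plancherel's theorem now gives

$$\iint G^2\,dt\,dq\ge c\,\eta^4\delta^{-1}\sum_i\tilde z_i^2\ge c\,\delta^3/K.$$

Combining this with (13) yields $\sup_{\mathcal B}|F|\ge cK^{-1/2-3/(2J)}$. □

**Theorem 4.3.** *Assume Case I or Case II, and let $R\ge1+3\bar\lambda\sqrt J$. For every sufficiently small $\varepsilon>0$, there is a market $M\in\mathcal M(\mathcal Q,R)$ with the following properties.*

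(a) *Every panel of $M$ that is an $\varepsilon$-replica has at least $c\varepsilon^{-\theta}$ members. In Case I, the same bound holds for every long-only $\varepsilon$-replica whose investors all use $\Sigma$.*

(b) *Every $\varepsilon$-replica of $M$, with arbitrary investors of the form (1), has at least $c\varepsilon^{-\theta}/\log(1/\varepsilon)$ investors.*

**Proof.** Choose $K=\lfloor c_1\varepsilon^{-\theta}\rfloor$, with $c_1$ so small that

$$c_0K^{-1/\theta}\ge6\varepsilon/\lambda. \tag{14}$$

Arrange the types of Lemma 4.3 in $K$ pairs. For $\omega\in\{0,1\}^K$, let the market $M_\omega$ contain the type selected by $\omega$ from each pair, with weight $1/(2K)$. Add one optimistic investor of weight $1/2$, with a fixed covariance matrix $\Sigma^0\in\mathcal Q$ and mean $3\Sigma^0\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\top$. Then $M_\omega\in\mathcal M(\mathcal Q,R)$.

On $\mathcal B$, the optimist's demand is the affine function $\tfrac12(3\cdot\mathbf 1-(\Sigma^0)^{-1}p)$. By (3), the other investors' total demand has norm at most $\rho_0/\lambda$. The demand $D^\omega$ of $M_\omega$ therefore satisfies

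$$D^\omega(p)\in[5/4,7/4]^J\qquad(p\in\mathcal B). \tag{15}$$

We claim that, if $\varepsilon\le\min\{\rho_0,\lambda/8\}$, the demand $D'$ of any $\varepsilon$-replica of $M_\omega$ satisfies

$$\sup_{\mathcal B}\|D'-D^\omega\|\le\varepsilon/\lambda. \tag{16}$$

Consider the closed set $\mathcal E=\{p\in\mathcal B:D'(p)\in[1,2]^J\}$. It is nonempty, because the replica has an equilibrium for the supply $D^\omega(0)$ within distance $\varepsilon$ of the origin. If $p\in\mathcal E$ and $s=D'(p)$, then $p$ is within $\varepsilon$ of the equilibrium of $M_\omega$ for $s$. Hence $\|D^\omega(p)-s\|\le\varepsilon/\lambda$. By (15), $s$ is then interior to $[1,2]^J$, so $\mathcal E$ is relatively open in $\mathcal B$. Since $\mathcal B$ is connected, $\mathcal E=\mathcal B$, and (16) follows.

We now show that every $M_\omega$ satisfies (a). A panel with fewer than $K/2$ members omits at least $K/2$ of the selected types. The function $D_1^\omega-D_1'$ then meets the hypotheses of Lemma 4.3 on $\mathcal B$, with the optimist accounting for the affine term. By (14), this contradicts (16).

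In Case I, consider any long-only replica with covariance $\Sigma$ and fewer than $K$ investors. The $K$ open balls of radius $\delta$ around the selected points $\bar\mu^i$ are disjoint, where $\delta$ is as in the proof of Lemma 4.3. One of them contains none of the replica's projected means. For that $i$, (12) gives

$$\mathcal T_{\mu^i,\delta}(D_1^\omega-D_1')=\frac1{2K}.$$

Thus $\sup_{\mathcal B}|D_1^\omega-D_1'|\ge cK^{-1-1/d}$. This also contradicts (16) if $c_1$ was chosen small enough.

For (b), we count the functions that small markets can produce. By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most $2^Ke^{-K/8}$ points. Greedy selection therefore gives a set $W\subset\{0,1\}^K$ with $|W|\ge e^{K/8}$ and pairwise distances greater than $K/4$.

Let $\Gamma\subset\mathcal B$ be an $\varepsilon$-net with $|\Gamma|\le C\varepsilon^{-J}$. By Lemma 4.3 and (14), the functions $D_1^\omega$, $\omega\in W$, are $6\varepsilon/\lambda$-separated in the supremum norm on $\mathcal B$. They are $1/\lambda$-Lipschitz, so they are $4\varepsilon/\lambda$-separated on $\Gamma$.

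Suppose each of these markets has an $\varepsilon$-replica with at most $n$ investors. By (16), the replicas' demands for asset 1 give $|W|$ vectors in $[1,2]^\Gamma$ that are $2\varepsilon/\lambda$-separated in the maximum norm.

In problem (1), each holding is at its lower limit, is at its upper limit, or has zero marginal utility. Any investor's demand is therefore affine on each of at most $3^J$ polyhedra that cover $\mathbb R^J$, each defined by at most $2J$ linear inequalities. Assign each point of $\Gamma$ to the first polyhedron containing it. Half-spaces cut at most $C|\Gamma|^{J}$ different subsets from $\Gamma$. Hence at most $\varepsilon^{-C}$ assignments are possible for one investor, and at most $\varepsilon^{-Cn}$ for a market of at most $n$ investors.

Once the assignments are fixed, the market's demand for asset 1 on $\Gamma$ lies in a linear space of dimension at most $3^J(J+1)n$. By comparison of volumes, such a space contains at most $(C/\varepsilon)^{Cn}$ vectors that have maximum norm at most $2$ and are $2\varepsilon/\lambda$-separated. For small $\varepsilon$, it follows that

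$$e^{K/8}\le|W|\le\varepsilon^{-Cn}.$$

Thus $n\ge cK/\log(1/\varepsilon)$, and some $M_\omega$ satisfies (b) as well as (a). □

## 5. Examples

We illustrate the results with covariance matrices used by Tong *et al.* (2017). All calculations in this section are exact.

### 5.1. *Detecting one investor*

**Example 1.** Suppose short sales are prohibited and every investor uses

$$\Sigma=\begin{pmatrix}1&1\\1&3\end{pmatrix},$$

the first investor's matrix in the two-stock example of Jarrow (1980). Put $a=v_1$ and $b=(3v_1-v_2)/2$. Then (5) gives $x_1(v)=(\min\{a,b\})^+$.

Let $r_1=(1,3)^\top$, $r_2=(0,-2)^\top$ and $r_3=(1,1)^\top$, and write $\delta_ix_1(v)=x_1(v+r_i)-x_1(v-r_i)$. In the coordinates $(a,b)$, the three vectors are $(1,0)$, $(0,1)$ and $(1,1)$. Comparing linear pieces gives

$$(\delta_3-\delta_1-\delta_2)\,x_1(v)=\big(1-\max\{|a|,|b|,|a-b|\}\big)^+.$$

The right side equals one at the origin and has bounded support. After rescaling, aggregate demand for the first stock at six prices sufficiently close to $p$ reveals the total risk tolerance of the investors whose expected payoffs equal $p$.

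If the two stocks were uncorrelated, this would be impossible. Two equally weighted investors with means $(0,0)$ and $(1,1)$ would then generate the same demand as two with means $(0,1)$ and $(1,0)$.

### 5.2. *Comparison of exponents*

**Example 2.** In the four-stock example of Tong *et al.* (2017), the first investor uses $\Sigma=\mathbf 1\mathbf 1^\top+\operatorname{diag}(0,1,2,2)$. Its graph is connected. If all investors share this matrix, the worst-case panel size is $\Theta(\varepsilon^{-4/5})$.

The first row of $\Sigma^{-1}$ is $(3,-1,-1/2,-1/2)$ and has no zero entry. If the investors keep the same correlations but may each perturb the volatilities within a small fixed range, Case II applies. The worst-case size rises to $\Theta(\varepsilon^{-8/7})$.

Table 1 lists the exponents for several settings. The first row is Lintner's exact aggregation. The other rows follow from Theorems 4.1 and 4.3.

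Table 1. The exponent $\theta$ in the worst-case number $\Theta(\varepsilon^{-\theta})$ of representative investors.

| Short sales | Covariance beliefs | $J=2$ | $J=4$ | General $J$ |
|---|---|---|---|---|
| Unrestricted | Arbitrary | $0$ | $0$ | $0$ |
| Prohibited | Common and diagonal | $1/2$ | $1/2$ | $1/2$ |
| Prohibited | Common, with connected graph | $2/3$ | $4/5$ | $J/(J+1)$ |
| Prohibited | Ranging over a rich set | $4/5$ | $8/7$ | $2J/(J+3)$ |

## 6. Conclusion

We have determined the worst-case size of a panel that reproduces the equilibrium prices of a long-only mean–variance market over a box of supplies, for a fixed number of assets and the bounded belief classes of Sec. 2. Under a common covariance matrix, the exponent is set by the largest group of assets linked by chains of nonzero covariances. Under rich disagreement about covariances, it is $2J/(J+3)$. These results give the limit of what replacing the market by a panel can save in each iteration of the algorithm of Tong *et al.* (2017).

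The bounds concern the size of the replacement market. They are not lower bounds on the time needed to find one equilibrium, and we have not analyzed the cost of selecting the panel. The constants in our proofs grow rapidly with $J$. It remains open whether the logarithmic factor in Theorem 4.3(b) can be removed, and which exponents occur for families of covariance matrices between Cases I and II.

## References

Birman, MS and MZ Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 331–355.

Bourgain, J, J Lindenstrauss and V Milman (1989). Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 73–141.

Chazelle, B and E Welzl (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 467–489.

de Boor, C, K Höllig and S Riemenschneider (1993). *Box Splines*. New York: Springer.

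Haussler, D (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 217–232.

Jarrow, R (1980). Heterogeneous expectations, restrictions on short sales, and equilibrium asset prices. *The Journal of Finance*, 35, 1105–1113.

Jarrow, RA and M Larsson (2015). Informational efficiency under short sale constraints. *SIAM Journal on Financial Mathematics*, 6, 804–824.

Kroer, C, A Peysakhovich, E Sodomka and NE Stier-Moses (2022). Computing large market equilibria using abstractions. *Operations Research*, 70, 329–351.

Lintner, J (1969). The aggregation of investor's diverse judgments and preferences in purely competitive security markets. *Journal of Financial and Quantitative Analysis*, 4, 347–400.

Lovett, S and R Meka (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44, 1573–1582.

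Matoušek, J (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, 13, 593–601.

Matoušek, J (1996). Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177, 55–73.

Phillips, JM (2013). $\varepsilon$-samples for kernels. In *Proceedings of the 24th ACM–SIAM Symposium on Discrete Algorithms*, pp. 1622–1632.

Siegel, JW (2025). Optimal approximation of zonoids and uniform approximation by shallow neural networks. *Constructive Approximation*. arXiv:2307.15285.

Siegel, JW and J Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24, 481–537.

Tong, J, J-Q Hu and J Hu (2017). A computational algorithm for equilibrium asset pricing under heterogeneous information and short-sale constraints. *Asia-Pacific Journal of Operational Research*, 34(5), 1750025.
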